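# A Square-Root Law for Spurious Minima of Variable-Coefficient Penalties on a Collinear Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning the coefficients of a sparsifying penalty reduces bias, but it makes the cost nonconvex. We ask how shallow the resulting spurious minima can be made by the best choice of hyperprior. We work in Gaussian linear regression with known variance, using an explicit $n\times n$ design with polynomial condition number and a large, randomly placed $s$-sparse signal. Take any lower semicontinuous penalty that is nondecreasing in each $|\beta_j|$ and whose global minimizer has risk at most $\varepsilon n$ on pure noise, where $\varepsilon\to0$ and $\ell=\log(1/\varepsilon)=o(s)$. With probability tending to one, its cost has a local minimum with prediction error at least $n$ and depth at least $(1-o(1))\sqrt{s\ell}$. No change of fewer than $s$ coefficients improves this minimum. For separable penalties the depth is at least $(1-o(1))s\ell$. Both bounds are attained on this design, including the constant, when $\varepsilon$ is a negative power of $n$ and $\log n\ll s\ll n/\log n$. The lower bounds cover the Sparse Bayesian Lasso. An analog for priors shows that uncollapsed Gibbs samplers with log-concave conditionals, from an unfavorable start, keep error at least $n$ for $\exp\{(1-o(1))\sqrt{s\ell}\}$ steps.

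## 1 Introduction

**Basic Inferential Problem:** We observe $y=X\beta^*+\xi$, where $\xi\sim N(0,I_n)$ and $\beta^*$ is sparse. Wycoff et al. (2022) estimate $\beta^*$ by optimizing over the penalty coefficients along with the regression coefficients:

$$\min_{\beta,\ \lambda>0}\ \tfrac12\|y-X\beta\|^2+\sum_j\big[\tau\lambda_j|\beta_j|-\log\lambda_j\big]-\log p_\lambda(\lambda).\tag{1}$$

They give a descent algorithm, VISTA, and a variational version, the Sparse Bayesian Lasso. Their Theorem 3 says that, in fixed dimension, *some* local minimizer has the oracle property. A descent algorithm needs more than this: the other local minimizers should be good, or at least easy to leave. We ask how far a better hyperprior can go toward that goal.

**Existing Approaches and Limitations:** The closest earlier work is Zhang, Wainwright and Jordan (2017). They build a block-diagonal design with nearly cancelling columns, on which every coordinate-separable penalty has a local minimizer with the slow prediction rate. We borrow their basic tension: a weak penalty fits noise, while a strong one misses a signal along the cancelling direction. Their result allows oracle tuning and signals of bounded $\ell_1$ norm, which ours do not. However, it requires separability and uses a two-sparse signal, so it does not say how hard escape becomes as $s$ grows.

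Bellec (2018) and Celentano and Montanari (2022) give lower bounds for nonseparable *convex* penalties. Gamarnik and Zadik (2022) find an overlap gap for one particular cost, least squares over sparse binary vectors, under Gaussian designs. Kelner et al. (2024) give evidence of computational hardness using a negatively spiked covariance, which is the form of our blocks. For simulation, Yang, Wainwright and Jordan (2016) show by example that a variable selection posterior can concentrate while its sampler mixes slowly.

**Scientific Motivation:** There are two natural ways around a lower bound for separable penalties. The first is to couple the penalty coefficients. Wycoff et al. (2022) suggest variable-coefficient group penalties, Wycoff et al. (2024) allow joint hyperpriors, and Wipf, Rao and Nagarajan (2011) show that nonseparable penalties can remove local minima that separable ones retain. The second is to search harder, by changing several coefficients at once (Hazimeh and Mazumder, 2020), by accepting uphill moves, or by sampling. We study both together.

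**Brief Outline of Our Contributions:** Consider penalties that are nondecreasing in each $|\beta_j|$ and have risk at most $n^{1-\alpha}$ on pure noise, for fixed $\alpha>0$. Let $\log n\ll s\ll n/\log n$. On our design, Section 2 determines the smallest depth to which the bad minima can be reduced:

| Class of penalties | Smallest depth | Attained by |
|---|---|---|
| Separable | $(1+o(1))\,\alpha s\log n$ | an $\ell_0$ penalty |
| All | $(1+o(1))\sqrt{\alpha s\log n}$ | a variable-coefficient Group Lasso |

Coupling the coefficients can therefore reduce the barrier to its square root, and no further. The general lower bound assumes no convexity, smoothness, exchangeability or computability, and the penalty may be tailored to the design. Section 3 proves the corresponding bound for posterior simulation, and Section 4 discusses limitations.

## 2 Traps for Variable-Coefficient Penalties

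We first define the penalties and the design, and then state the lower and upper bounds. Proofs are outlined here and given in full in the Supplementary Material.

### 2.1 Background: Monotone Penalties

Call $g:\mathbb R^n\to[0,\infty]$ a *monotone penalty* if it is lower semicontinuous, $g(0)=0$, and $g(\beta)\le g(\beta')$ whenever $|\beta_j|\le|\beta'_j|$ for all $j$. It is *separable* if $g(\beta)=\sum_jg_j(\beta_j)$ with $g_j(0)=0$. Write

$$F_y(\beta)=\tfrac12\|y-X\beta\|^2+g(\beta),\qquad \operatorname{err}(\beta)=\|X(\beta-\beta^*)\|^2 .$$

Our design is invertible, so $F_y$ has a global minimizer $\hat\beta(y)$. This minimizer is almost everywhere unique and measurable, because $X\hat\beta(y)$ is a subgradient of the finite convex function $y\mapsto\frac12\|y\|^2-\min F_y$.

The *null risk* of $g$ is $\mathbb E\|X\hat\beta(\xi)\|^2$. Unpenalized least squares has risk $n$ for every signal. A null risk of $o(n)$ is thus a minimal requirement on a sparse estimator.

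**Lemma 1.** *Let $\Theta$ be a metric space, and let $H:\mathbb R^n\times\Theta\to(-\infty,\infty]$ be lower semicontinuous and nondecreasing in each $|\beta_j|$. Suppose $H(0,\cdot)$ is somewhere finite and has compact sublevel sets. Then $\min_\theta H(\beta,\theta)$ is attained and, up to a constant, is a monotone penalty.*

*Proof.* Since $H(\beta,\cdot)\ge H(0,\cdot)$, its sublevel sets are compact, so the minimum is attained. If $\beta_k\to\beta$ and $H(\beta_k,\theta_k)\le c$, then $\theta_k$ has a limit point $\theta$, and $H(\beta,\theta)\le c$. This gives lower semicontinuity. Monotonicity passes to the minimum. ∎

**Remark 1.** Let $p_\lambda$ be any joint hyperprior for which $c(\lambda)=-\sum_j\log\lambda_j-\log p_\lambda(\lambda)$ has compact sublevel sets in $(0,\infty)^n$. Independent Half-Cauchy priors qualify. Lemma 1 then covers:

- Problem (1), and its analogs with possibly overlapping group norms.
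- The Sparse Bayesian Lasso. Here $\beta$ is the variational location, $\nu$ is the variational scale, and
$$H=\sum_j\big[\|X_j\|^2\nu_j^2+\tau\lambda_j(\nu_j+|\beta_j|)-\log\nu_j\big]+c(\lambda).$$
- Its exact Kullback–Leibler version, which has $\nu_je^{-|\beta_j|/\nu_j}+|\beta_j|$ in place of $\nu_j+|\beta_j|$.

It also covers the marginal likelihood method of Tipping (2001). In the form given by Wipf et al. (2011), that method has $2H=\sum_j\beta_j^2/\theta_j+\log\det(I+X\operatorname{diag}(\theta)X^\top)$ with $\theta\ge0$.

### 2.2 The Design and Its Traps

Let $s$ divide $n$, and put

$$v=\frac{(1,\dots,1)^\top}{\sqrt s}\in\mathbb R^s,\qquad \gamma=\frac1{12s^2\sqrt n},\qquad X_0=I_s-(1-\gamma)vv^\top .$$

The design $X$ is block diagonal, with $n/s$ copies of $X_0$. Its columns have squared norm between $1-1/s$ and $1$, and the columns of each block nearly sum to zero. Its condition number is $1/\gamma$.

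Choose a block $J$ uniformly at random, independently of $\xi$. The signal $\beta^*$ equals $(2\sqrt n/\gamma)v$ on block $J$ and is zero elsewhere. The same random instance is used for every penalty, and probabilities refer to $(J,\xi)$.

**Definition.** A point $\bar\beta$ is a *trap of depth* $\Delta>0$ if the set $\{\beta:F_y(\beta)<F_y(\bar\beta)+\Delta\}$ splits into sets $A$ and $B$ such that:

1. $\bar\beta$ lies in $A$ and minimizes $F_y$ over $A$;
2. $\operatorname{err}(\beta)\ge n$ for every $\beta\in A$;
3. every point of $B$ differs from every point of $A$ by at least $s^{3/2}$ in *each* of the $s$ coordinates of block $J$.

A trap is a local minimizer, and no change of fewer than $s$ coefficients improves it. Any continuous path from it to a point of lower cost, or of error below $n$, must climb by at least $\Delta$. In the setting of Lemma 1, this remains true however the auxiliary variables $\theta$ are moved. The set $B$ may be empty, in which case the global minimizer itself is bad.

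### 2.3 Lower Bounds on Depth

Throughout, $s$, $\varepsilon$ and the penalty may depend on $n$, and

$$n\to\infty,\qquad \varepsilon\to0,\qquad \ell:=\log(1/\varepsilon)=o(s).\tag{2}$$

**Theorem 1.** *Assume (2), and let $g$ be a monotone penalty with null risk at most $\varepsilon n$. On the instance of Section 2.2, with probability tending to one, $F_y$ has a trap of depth $(1-o(1))\sqrt{s\ell}$.*

*Proof outline.* Moving toward the signal makes all $s$ coefficients large long before the loss benefits. By monotonicity, the penalty paid there would also buy a perfect fit to the noise orthogonal to $v$ in that block. Now inflate that noise by a factor of about $1+\sqrt{\ell/s}$. The null risk bound shows that the estimator still declines the perfect fit. Since the inflation raised the reward for that fit by about $\sqrt{s\ell}$, it was originally too expensive by this amount. ∎

Rescaling noise by a statistically small amount to rule out near-ties is in the spirit of Chatterjee (2019).

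**Theorem 2.** *If the penalty in Theorem 1 is also separable, the depth can be taken to be $(1-o(1))s\ell$.*

*Proof outline.* The null risk bound forces almost every coefficient to cost at least $(1-o(1))\ell$ when it is large, and these costs add. ∎

Wycoff et al. (2022) initialize at $\beta=0$. If the penalty selects the empty model on pure noise, this starting point lies inside the trap.

**Corollary 1.** *In the setting of Theorem 1, let $\Delta$ be the depth given there. With probability tending to one, the following holds whenever $\hat\beta(\xi)=0$. Let $\beta^0=0,\beta^1,\dots$ be any sequence with $F_y(\beta^k)<F_y(0)+\Delta-1$ for all $k$. Then $\operatorname{err}(\beta^k)\ge n$ until a single step changes all $s$ coordinates of block $J$ by at least $s^{3/2}$.*

**Remark 2.** The condition on $F_y(\beta^k)$ holds for descent from the origin. It also holds for warm-started descent along any decreasing sequence of monotone penalties that are all at least $g$.

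### 2.4 Attaining the Bounds

Let $\beta_{[i]}$ denote block $i$ of $\beta$. Define

$$g_{\rm grp}(\beta)=\sum_i\min_{\lambda_i\ge0}\Big[\lambda_i\|\beta_{[i]}\|+\tfrac12(\lambda_i-\Lambda)^2\Big],\qquad \Lambda^2=s+2+2\sqrt{(s+2)\ell}+2\ell,$$

$$g_{\rm sep}(\beta)=\kappa\|\beta\|_0,\qquad \kappa=\ell+4\sqrt\ell .$$

The first is a variable-coefficient Group Lasso that permits zero coefficients, combining two suggestions of Wycoff et al. (2022). Neither penalty is new. Profiling $g_{\rm grp}$ gives the group minimax concave penalty (Huang, Breheny and Ma, 2012), and the form of $\Lambda^2$ is familiar from model selection (Birgé and Massart, 2007).

**Theorem 3.** *Assume (2), $s\ell=o(n)$ and $\log n=o(\sqrt{s\ell})$. For large $n$, both penalties have null risk at most $\varepsilon n$. On the instance of Section 2.2, with probability tending to one, the global minimizer has error $o(n)$, and every point is joined to it by a continuous path on which $F_y$ exceeds its starting value by at most*

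1. *$(1+o(1))\sqrt{s\ell}$ for $g_{\rm grp}$;*
2. *$(1+o(1))s\ell$ for $g_{\rm sep}$.*

*Proof outline.* Repair one block at a time. For $g_{\rm grp}$, first move along the noise. The falling loss then offsets almost all of the rising penalty, until $\lambda_i$ reaches zero. After that the signal can be fitted at no further penalty. For $g_{\rm sep}$, move along a straight line. ∎

These paths rule out deeper traps. Taking $\varepsilon=n^{-\alpha}$ in Theorems 1–3 gives the table in Section 1. The number $s$ of coefficients that must move together is also exact, since both costs decompose over blocks of size $s$.

## 3 Traps for Posterior Simulation

We now turn to integrating over the penalty coefficients, as the Bayesian Lasso (Park and Casella, 2008) and the Horseshoe (Carvalho, Polson and Scott, 2010) do.

### 3.1 A Bottleneck for Every Monotone Prior

Call a prior *monotone* if it has a probability density $\pi:\mathbb R^n\to[0,\infty]$ that is nonincreasing in each $|\beta_j|$. Any mixture of products of centered Gaussian or Laplace densities is monotone, whatever the joint law of the scales. Write $\Pi(\cdot\mid y)$ for the posterior. The null risk of the prior is $\mathbb E\int\|X\beta\|^2\,\Pi(d\beta\mid\xi)$.

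Let $\rho=\langle\beta_{[J]},v\rangle$, and define the *inner region* and the *gap* by

$$\mathcal I=\{|\rho|<s^2\},\qquad \mathcal G=\{s^2\le|\rho|\le4s^2\}.$$

Every point of $\mathcal I$ has error at least $(2\sqrt n-\gamma s^2)^2\ge n$.

**Theorem 4.** *Assume (2), and let the prior be monotone with null risk at most $\varepsilon n$. On the instance of Section 2.2, with probability tending to one,*

$$\Pi(\mathcal G\mid y)\le r\,\Pi(\mathcal I\mid y),\qquad r=\exp\{-(1-o(1))\sqrt{s\ell}\}.$$

*Proof outline.* Follow Theorem 1, replacing minima by integrals. ∎

### 3.2 Consequences for Gibbs Samplers

Let $Q$ be a joint law of $(\beta,\theta)$ whose $\beta$-marginal is the posterior. Consider a fixed sequence of $Q$-invariant Markov steps, each of one of two kinds:

- a step that moves $\beta$ by Euclidean distance at most $3s^2$, which includes any update of $\theta$ alone;
- a Gibbs step that redraws some or all coordinates of $\beta$, given $\theta$ and the others, from a log-concave conditional density.

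This covers the usual uncollapsed Gibbs samplers for Gaussian and Laplace scale mixtures with known noise variance.

**Corollary 2.** *On the event of Theorem 4, start such a chain from $Q(\cdot\mid\mathcal I)$. With probability at least $1-2Tr$, its error stays at least $n$ for $T$ steps. Hence either the posterior gives probability above $1/2$ to errors of at least $n$, or the chain needs at least $1/(8r)$ steps to come within total variation distance $1/4$ of $Q$.*

*Proof outline.* Passing from a bottleneck to an escape time is standard; see Ben Arous, Wein and Zadik (2020). A Gibbs step can jump over $\mathcal G$, but log-concavity bounds the flow across $\mathcal G$ by its mass. ∎

## 4 Discussion and Future Work

The oracle theorem of Wycoff et al. (2022) concerns one local minimizer. Our results show that no monotone penalty extends it to a design-free guarantee for all local minimizers, even those stable against moves of $s-1$ coefficients. Dependence among the coefficients does help: on our design it lowers the barrier from $s\ell$ to $\sqrt{s\ell}$.

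These results concern landscapes and do not establish computational hardness, since block thresholding solves our instance directly. They use a known variance, a badly conditioned design and a large signal. Collapsed samplers, and methods initialized at least squares, may avoid the trap.

Theorem 3 is specific to our design. It remains open whether another design forces depth of order $s\ell$ on every monotone penalty.

---

## SUPPLEMENTARY MATERIAL

## S1 Extended Proofs for Section 2

### Notation and two lemmas

Fix $\eta\in(0,1/10]$. We prove the lower bounds with factors $1-O(\eta)$, and letting $\eta\to0$ slowly then gives the statements. By (2), $s\to\infty$, and we take $n$ large throughout.

Write block $J$ of $\xi$ as $z+\zeta v$, and block $J$ of $\beta$ as $b=w+\rho v$, where $z,w\perp v$. Put $t=2\sqrt n$.

Define $G(b)$ by minimizing, over the other blocks of $\beta$, their loss plus $g(\beta)$, and then subtracting the value at $b=0$. The function $G$ is nondecreasing in each $|b_j|$, and $G\ge G(0)=0$. It does not depend on the data in block $J$. After adding a constant to $F_y$, its minimum over the other blocks is

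$$f(b)=\tfrac12\|z-w\|^2+\tfrac12\gamma^2\rho^2-\gamma(\zeta+t)\rho+G(b).$$

Let $K=G(s,\dots,s)\in[0,\infty]$. Let $\mathcal T$ be the event

$$\big|\,\|z\|-\sqrt s\,\big|\le\eta\sqrt s,\qquad|\zeta|\le\eta\sqrt s .$$

Gaussian concentration gives $P(\mathcal T^c)\le e^{-c_\eta s}=o(\varepsilon)$. On $\mathcal T$,

$$\gamma(|\zeta|+t)\le\frac1{4s^2},\qquad f(0)\le s.\tag{3}$$

**Lemma 2.** *Let $L=\min(K-1,s^2)$. On $\mathcal T$, suppose some $b\in\mathcal I$ has $f(b)\le L-\Delta$, with $\Delta>0$. Then $F_y$ has a trap of depth $\Delta$, whose set $A$ is the part of the sublevel set lying in $\mathcal I$.*

*Proof.* Take any $b$ with $f(b)<L$. By (3),

$$\tfrac12\|z-w\|^2<s^2+\frac{|\rho|}{4s^2}.$$

Suppose first that $|\rho|\le4s^2$. Then $\|w\|\le3s$. If $b$ were in $\mathcal G$, every coordinate would satisfy $|b_j|\ge s^{3/2}-3s\ge s$. That would give $G(b)\ge K$ and $f(b)\ge K-1$, a contradiction. So $b\in\mathcal I$, and every $|b_j|\le s^{3/2}+3s\le2s^{3/2}$.

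Suppose instead that $|\rho|>4s^2$. Then

$$\|w\|\le\|z\|+\sqrt2\,s+\frac{\sqrt{|\rho|/2}}{s}\le2s+\frac{|\rho|}{2s}\le\frac{|\rho|}s .$$

So every $|b_j|\ge|\rho|/\sqrt s-|\rho|/s\ge3s^{3/2}$.

Let $\bar\beta$ minimize $F_y$ over the closed set $\{|\rho|\le s^2\}$. It exists by coercivity and lower semicontinuity, and $F_y(\bar\beta)\le L-\Delta$. Every $\beta$ with $F_y(\beta)<F_y(\bar\beta)+\Delta$ therefore has $f(b)<L$, and falls into one of the two cases above. Take these cases as $A$ and $B$. The coordinate bounds give the separation, and the error is at least $n$ on $\mathcal I$. ∎

Next put

$$\delta=(1-\eta)\sqrt{\ell/s},\qquad z^\circ=(1+\delta)z,\qquad\Gamma=(1-4\eta)\sqrt{s\ell}.$$

Let $\xi^\circ$ be $\xi$ with $z$ replaced by $z^\circ$. Since $\delta\to0$, we have $\|z^\circ\|\le2\sqrt s$ on $\mathcal T$.

**Lemma 3.**

*(a) If $P\{(J,\xi)\in E\}=O(\varepsilon)$, then $P\{(J,\xi^\circ)\in E\}\to0$.*

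*(b) On $\mathcal T$, if $\|w\|\le\eta\sqrt s$, then $\frac12\|z^\circ-w\|^2-\frac12\|z-w\|^2\ge\Gamma$.*

*Proof.* (a) The log likelihood ratio of the law of $(J,\xi^\circ)$ to that of $(J,\xi)$, evaluated at $(J,\xi^\circ)$, is

$$-(s-1)\log(1+\delta)+(\delta+\delta^2/2)\|z\|^2 .$$

Since $\|z\|^2\sim\chi^2_{s-1}$, its mean is at most $s\delta^2=(1-\eta)^2\ell$ and its variance is $O(\ell)$. By Chebyshev's inequality it is at most $(1-\eta)\ell$ with probability tending to one. Hence

$$P\{(J,\xi^\circ)\in E\}\le e^{(1-\eta)\ell}\,O(\varepsilon)+o(1)\to0 .$$

(b) The difference is at least $\delta\|z\|(\|z\|-\|w\|)\ge\delta(1-\eta)(1-2\eta)s\ge\Gamma$. ∎

### Proof of Theorem 1

Block $J$ of $X\hat\beta(\xi)$ has expected squared norm at most $\varepsilon s$. Its component orthogonal to $v$ is the $w$-component of $\hat\beta(\xi)$. By Markov's inequality, this component has norm above $\eta\sqrt s$ with probability at most $\varepsilon/\eta^2$.

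Let $b^\circ=w^\circ+\rho^\circ v$ be block $J$ of $\hat\beta(\xi^\circ)$. By Lemma 3(a), with probability tending to one, $\mathcal T$ holds and $\|w^\circ\|\le\eta\sqrt s$. We work on this event. The point $b^\circ$ minimizes

$$f^\circ(b)=\tfrac12\|z^\circ-w\|^2+\tfrac12\gamma^2\rho^2-\gamma\zeta\rho+G(b),$$

with the same $G$ as in $f$. Since $\|z^\circ\|_\infty\le s$,

$$f^\circ(b^\circ)\le f^\circ(z^\circ)=G(z^\circ)\le K.\tag{4}$$

We claim that $b^\circ\in\mathcal I$. Otherwise every $|b^\circ_j|\ge s$, so $K\le G(b^\circ)<\infty$. Using $\frac12\gamma^2\rho^2-\gamma\zeta\rho\ge-\frac12\zeta^2$, we would obtain

$$f^\circ(b^\circ)\ge\tfrac12(1-2\eta)^2s-\tfrac12\eta^2s+K>K,$$

which contradicts (4).

Lemma 3(b), (3) and (4) now give

$$f(b^\circ)\le f^\circ(b^\circ)-\Gamma+1\le K-\Gamma+1 .$$

Apply Lemma 2 with $\Delta=\Gamma-2$. If $L=K-1$, use the point $b^\circ$. If $L=s^2$, use the point $0$, for which $f(0)\le s\le s^2-\Delta$. ∎

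### Proof of Corollary 1

If $\hat\beta(\xi)=0$, then for every $\beta\in\mathcal I$,

$$F_y(\beta)-F_y(0)=F_\xi(\beta)-F_\xi(0)-\gamma t\rho\ge-1 .$$

So $F_y(0)\le F_y(\bar\beta)+1$, and every iterate lies in $A\cup B$. The origin is in $\mathcal I$, and hence in $A$. The claim follows from properties 2 and 3 of a trap. ∎

### Proof of Theorem 2

Put $\kappa_j=g_j(s)$, so that $K$ is the sum of the $\kappa_j$ over block $J$. The cost decomposes over blocks.

Consider any block with pure-noise data $x=z+\zeta v$ satisfying the bounds in $\mathcal T$. Let $b=w+\rho v$ be its minimizer, and put $Z=X_0x$. We show that

$$\|X_0b\|^2\ge\tfrac12\,\#\{j:|Z_j|\ge\sqrt{2\kappa_j}+1\}.\tag{5}$$

Comparison with $0$ gives $\|x-X_0b\|\le\|x\|\le2\sqrt s$, and so $\|w\|\le4\sqrt s$.

*Case $|\rho|\ge6s$.* Every $|b_j|\ge2\sqrt s\ge|z_j|$, so the penalty at $z$ is at most that at $b$. Comparison with $z$ gives $\|x-X_0b\|\le|\zeta|\le\|x\|/9$. Thus $\|X_0b\|^2\ge\frac12\|x\|^2\ge\frac12\|Z\|^2$, which implies (5).

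*Case $|\rho|<6s$.* Put $u=X_0(x-X_0b)$. Then $|b_j+u_j|\le12\sqrt s\le s$. Replacing $b_j$ by $b_j+u_j$ lowers the loss by at least $u_j^2/2$ and raises the penalty by at most $\kappa_j$. Hence $|u_j|\le\sqrt{2\kappa_j}$. Now $\|X_0b\|\ge\|X_0^2b\|=\|Z-u\|$ implies (5).

Call coordinate $j$ *cheap* if $\kappa_j\le(1-\eta)\ell$. Each $Z_j$ is centered Gaussian with variance at least $1-1/s$. So for cheap $j$,

$$P\{|Z_j|\ge\sqrt{2\kappa_j}+1\}-P(\mathcal T^c)\ge e^{-(1-\eta+o(1))\ell}-o(\varepsilon)\ge\varepsilon^{1-\eta/2}.$$

Take expectations in (5) and sum over blocks. The null risk bound shows that at most $2\varepsilon^{\eta/2}n$ coordinates are cheap.

By Markov's inequality, with probability tending to one, block $J$ has at most $\eta s$ cheap coordinates. Then $K\ge(1-\eta)^2s\ell$. Since $s\ell\le s^2$, Lemma 2 with $b=0$ gives a trap of depth $(1-\eta)^2s\ell-s-1$. Finally, $s+1=o(s\ell)$. ∎

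### Proof of Theorem 3

Both costs decompose over blocks. We move the blocks to their minimizers one after another. A finished block costs no more than it did initially, so the overall climb is at most the largest climb within one block.

Let $x$ denote the data of a block, and $\varphi$ its cost. Put $b_{\rm LS}=X_0^{-1}x$.

**Paths for $g_{\rm grp}$.** Here $\varphi(b)=\frac12\|x-X_0b\|^2+\psi(\|b\|)$, where $\psi(u)=\Lambda u-u^2/2$ for $u\le\Lambda$ and $\psi(u)=\Lambda^2/2$ otherwise. Let $z$ be the part of $x$ orthogonal to $v$. Put $a=\|z\|$, which is almost surely positive, and $b_\Lambda=\Lambda z/a$. We use three facts.

- Since $\|X_0\|_{\rm op}\le1$, the function $\varphi$ is concave on every radius of the ball $\{\|b\|\le\Lambda\}$. On the radius ending at $b_\Lambda$ it is affine, with slope $\Lambda-a$.
- If $\|b\|\ge\Lambda$, then $\varphi(b)\ge\Lambda^2/2$, and $\varphi\le\varphi(b)$ on the segment from $b$ to $b_{\rm LS}$. Indeed, the loss decreases along the segment and the penalty starts at its maximum.
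- If $\|x\|\le\Lambda$, then $\varphi(b_{\rm LS})\ge\psi(\|x\|)\ge\|x\|^2/2=\varphi(0)$.

From any point of an interval, a concave function is nonincreasing toward at least one endpoint. So from any starting point $b$, without exceeding $\varphi(b)$, we can either reach $0$, or reach $b_{\rm LS}$ through a point of norm at least $\Lambda$. In particular, one of $0$ and $b_{\rm LS}$ is a global minimizer.

Suppose the point reached is not a global minimizer. Then

$$\varphi(b)\ge\max\{\varphi(0),\Lambda^2/2\}.$$

Indeed, if we reached $0$, then $\|x\|>\Lambda$ by the third fact. If we reached $b_{\rm LS}$, then $0$ is optimal and we passed through a point of cost at least $\Lambda^2/2$.

We now cross to the other candidate along the polygon $0,\ b_\Lambda,\ b_{\rm LS}$. On it, $\varphi\le\max\{\varphi(0),\varphi(b_\Lambda)\}$. The climb is therefore at most

$$\min\Big\{\Lambda(\Lambda-a)_+,\ \tfrac12(\Lambda-a)^2+\tfrac12\langle x,v\rangle^2\Big\}.$$

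By (2), $\Lambda=\sqrt s+(1+o(1))\sqrt\ell$. In block $J$ we have $a=\sqrt s+O_P(1)$, so the first bound is $(1+o_P(1))\sqrt{s\ell}$. In all other blocks simultaneously, $|a-\sqrt s|$ and $|\langle x,v\rangle|$ are $O(\sqrt{\log n})$ with probability tending to one. There the second bound is $O(\ell+\log n)=o(\sqrt{s\ell})$.

**Null risk of $g_{\rm grp}$.** The fitted value in a block is $0$ or $x$, and it is $0$ when $\|x\|\le\Lambda$. Its risk on noise is thus at most

$$\mathbb E\big[\|x\|^2\,\mathbf 1\{\|x\|>\Lambda\}\big]=s\,P(\chi^2_{s+2}>\Lambda^2)\le\varepsilon s .$$

The last step is the inequality $P(\chi^2_d\ge d+2\sqrt{d\ell}+2\ell)\le e^{-\ell}$ of Laurent and Massart (2000, Lemma 1).

**Paths for $g_{\rm sep}$.** Follow the segment from $b$ to the block minimizer. By convexity, the loss on it is at most the larger endpoint loss, which is at most $\varphi(b)$. The penalty is at most $\kappa s=(1+o(1))s\ell$.

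**Null risk of $g_{\rm sep}$.** Let $b=w+\rho v$ be the block minimizer, let $S$ be its support, and put $Z=X_0x$. The fit $X_0b$ is the projection of $x$ onto the columns in $S$. So $\|w\|\le\|X_0b\|\le\|x\|$.

Suppose $\|x\|\le2\sqrt s$. Comparison with $0$ gives $\kappa|S|\le2s$. By Cauchy–Schwarz, $\rho^2\le(2/\kappa)(\|w\|^2+\rho^2)$, and hence $\rho^2\le s$ for large $n$.

For $j\in S$, the normal equations read $Z_j=b_j-(1-\gamma^2)\rho/\sqrt s$. Thus $|Z_j-b_j|\le1$. Setting $b_j$ to zero raises the loss by at most $b_j^2/2$, so $|b_j|\ge\sqrt{2\kappa}$.

Using $\|X_0b\|\le\|b\|$ on this event and $\|X_0b\|\le\|x\|$ off it, we obtain

$$\mathbb E\|X_0b\|^2\le\sum_j\mathbb E\big[(|Z_j|+1)^2\,\mathbf 1\{|Z_j|\ge\sqrt{2\kappa}-1\}\big]+s\,P(\chi^2_{s+2}>4s).$$

Each $Z_j$ has variance at most one, and $\frac12(\sqrt{2\kappa}-1)^2\ge\ell+2\sqrt\ell$. Together with $\ell=o(s)$, this makes the right side $o(\varepsilon s)$.

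**Error of the global minimizers.** Blocks other than $J$ contribute at most $\varepsilon n$ in expectation. In block $J$, comparison with $b_{\rm LS}$ bounds the residual norm by $\Lambda$ for $g_{\rm grp}$, and by $\sqrt{2\kappa s}$ for $g_{\rm sep}$. The noise there has norm $O_P(\sqrt s)$. The total error is $O_P(\varepsilon n+s\ell)=o_P(n)$. ∎

## S2 Extended Proofs for Section 3

### Proof of Theorem 4

Let $h(b)$ be the integral, over the other blocks, of the prior density times their likelihood. Then $h$ is integrable and nonincreasing in each $|b_j|$. Put $q(\rho)=\exp(-\frac12\gamma^2\rho^2+\gamma\zeta\rho)$. The posteriors of $b$ given $y$ and given $\xi^\circ$ are proportional to

$$\mu(db)=h(b)\,e^{-\|z-w\|^2/2}\,q(\rho)\,e^{\gamma t\rho}\,db,\qquad \mu^\circ(db)=h(b)\,e^{-\|z^\circ-w\|^2/2}\,q(\rho)\,db .$$

Let $M=\mu^\circ(\mathbb R^s)$ and $U=\{\|w\|\le\eta\sqrt s\}$. The null risk bound and Markov's inequality give

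$$P\{\Pi(U^c\mid\xi)>1/2\}\le2\varepsilon/\eta^2.$$

By Lemma 3(a), we may therefore work on the event that $\mathcal T$ holds and $\mu^\circ(U)\ge M/2$.

Put $V=(2\pi)^{(s-1)/2}$ and $W=\{w\perp v:\|w-z^\circ\|\le2\sqrt s\}$. Points of $W$ have norm at most $4\sqrt s$. Markov's inequality and a one-dimensional Gaussian tail bound give, respectively,

$$\int_We^{-\|z^\circ-w\|^2/2}dw\ge\tfrac34V,\qquad\int_{\|w\|\le\eta\sqrt s}e^{-\|z^\circ-w\|^2/2}dw\le Ve^{-(1-2\eta)^2s/2}.\tag{6}$$

**Step 1: the inner region is heavy.** Suppose $|\rho|\ge s^2$, $\|w\|\le\eta\sqrt s$ and $w'\in W$. Each coordinate of $w+\rho v$ is then larger in magnitude than the corresponding coordinate of $w'+(\rho/2)v$. Averaging over $w'$ gives

$$h(w+\rho v)\le\frac4{3V}\int_Wh\big(w'+\tfrac\rho2v\big)\,e^{-\|z^\circ-w'\|^2/2}\,dw' .$$

Completing the square gives $q(\rho)\le e^{\zeta^2/6}q(\rho/2)$. Integrate over $U\setminus\mathcal I$, using (6) and the substitution $\rho'=\rho/2$. This yields

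$$\mu^\circ(U\setminus\mathcal I)\le\tfrac83\exp\{\eta^2s/6-(1-2\eta)^2s/2\}\,M\le M/4 .$$

So $\mu^\circ(U\cap\mathcal I)\ge M/4$. By Lemma 3(b) and (3),

$$\mu(\mathcal I)\ge e^{\Gamma-1}M/4.\tag{7}$$

**Step 2: the part of the gap with $\|w\|\le3s$.** Put $h_s=h(s,\dots,s)$. If $w\in W$ and $|\rho|\le1$, then $\|b\|_\infty\le s$, so $h(b)\ge h_s$. Also $q(\rho)\ge1/e$ there. By (6),

$$M\ge\tfrac34V\cdot\tfrac2e\,h_s\ge h_sV/2 .$$

On $\mathcal G\cap\{\|w\|\le3s\}$, every $|b_j|\ge s$, so $h(b)\le h_s$. By (3), $q(\rho)e^{\gamma t\rho}\le e$ on $\mathcal G$. The range of $\rho$ has length $6s^2$. Using (7),

$$\mu(\mathcal G\cap\{\|w\|\le3s\})\le6e\,s^2h_sV\le12e\,s^2M\le48e^2s^2e^{-\Gamma}\mu(\mathcal I).$$

**Step 3: the rest of the gap.** The map $b\mapsto b/8$ sends $\mathcal G$ into $\mathcal I$, and $h(b)\le h(b/8)$. If $\|w\|>3s$, then

$$\tfrac12\|z-w\|^2-\tfrac12\|z-w/8\|^2\ge\tfrac{63}{128}\|w\|^2-\tfrac78\|z\|\,\|w\|\ge2s^2 .$$

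The factor $q(\rho)e^{\gamma t\rho}$ lies in $[e^{-2},e]$ when $|\rho|\le4s^2$. Changing variables gives

$$\mu(\mathcal G\cap\{\|w\|>3s\})\le8^se^{3-2s^2}\mu(\mathcal I).$$

Add the bounds from Steps 2 and 3. Since $\log s=o(\sqrt{s\ell})$ and $\sqrt{s\ell}=o(s)$, the theorem follows. ∎

### Proof of Corollary 2

First run the chain from $Q$ itself. We claim that any given step leaves $\mathcal I$ with probability at most $2\Pi(\mathcal G\mid y)$. A step of the first kind can leave $\mathcal I$ only by landing in $\mathcal G$, so the claim holds for it.

For a Gibbs step, condition on the variables held fixed. The old and new values of $\rho$ are then independent and have the same law. If that law is a point mass, the step cannot leave $\mathcal I$. Otherwise it has a log-concave density and a log-concave survival function $S$, because marginals of log-concave functions are log-concave (Prékopa, 1973).

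Put $S_1=S(-s^2)$, $S_2=S(s^2)$ and $S_3=S(4s^2)$. If $S_3>0$, log-concavity gives $S_3/S_2\le S(3s^2)/S_2\le S_2/S_1$. Therefore

$$S_2-S_3\ge\frac{S_2}{S_1}(S_1-S_2)\ge S_3(S_1-S_2).$$

The resulting inequality also holds when $S_3=0$. It says that the probability of jumping from $\mathcal I$ to $\{\rho>4s^2\}$ is at most the mass of $[s^2,4s^2]$. The negative side is symmetric. Adding the probability of landing in $\mathcal G$, and averaging over the conditioning, proves the claim.

The initial law $Q(\cdot\mid\mathcal I)$ has density at most $1/\Pi(\mathcal I\mid y)$ with respect to $Q$. By a union bound, the chain started from it leaves $\mathcal I$ within $T$ steps with probability at most

$$2T\,\frac{\Pi(\mathcal G\mid y)}{\Pi(\mathcal I\mid y)}\le2Tr.$$

If $\Pi(\operatorname{err}\ge n\mid y)\le1/2$, the total variation distance after $T$ steps is at least $1/2-2Tr$. This exceeds $1/4$ when $T<1/(8r)$. ∎
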